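\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\cX{\mathcal{X}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\def\fD{\mathfrak{D}}
\def\bX{\bm{X}}
\def\bxi{\bm{\xi}}
\def\bR{\bm{R}}

\begin{document}

\title{Uncomputability of the capacity region of degraded classical-quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no algorithm approximates the capacity region of a two-receiver classical-quantum broadcast channel with degraded message sets to within any fixed additive error.
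This holds even for degraded channels whose output states have rational entries and whose weaker receiver obtains pure states.
The input alphabet and the output dimensions are finite, and they are part of the input to the algorithm.
Hence, the single-letter formula of the classical theory fails for quantum outputs, and so does its $n$-letter version for every computable choice of $n$.
We also show that the outer bound of Yard, Hayden, and Devetak, which has a quantum auxiliary system, is not achievable in general.
The proof embeds the games of $\mathrm{MIP}^*=\mathrm{RE}$ in the covariance matrix of a block of inputs.
Its main tool is a lower bound on the entropy of a mixture of weak coherent states.
Under a stability condition on the mixing distribution, this bound matches the Gaussian value to first order in the photon number, uniformly in the number of modes.
\end{abstract}

\section{Introduction}
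One sender often has to serve two receivers whose channels have different quality.
The basic model is the degraded broadcast channel, in which the output of the weaker receiver $Z$ can be produced from the output of the stronger receiver $Y$.
Cover \cite{Cover} proposed superposition coding for it, Bergmans \cite{Bergmans} proved the coding theorem, and Gallager \cite{Gallager} proved that the resulting single-letter region is the capacity region.
K\"{o}rner and Marton \cite{KM} solved the broadcast channel with degraded message sets (BCD), where the channel is arbitrary, Receiver $Y$ decodes a common and a private message, and Receiver $Z$ decodes the common message only.
For a degraded channel, the two problems have the same capacity region.

For classical-quantum (c-q) channels, Yard, Hayden, and Devetak \cite{YHD} showed that the superposition region is still achievable.
For degraded channels they also derived an outer bound of the same form, in which the auxiliary variable is a quantum system.
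The two bounds agree when the states of Receiver $Y$ commute.
They asked whether the outer bound can be achieved, and whether it holds with a classical auxiliary variable \cite[Section II-C]{YHD}.
Exact formulas have since been found when the degrading map is a measurement followed by a preparation \cite{WDW}, and for the pure-loss bosonic channel \cite{EPnI}.
Hayashi and Cai \cite{HC} constructed a universal code that attains the superposition region, and stated that this region is the capacity region of every c-q BCD.
However, their converse uses a Markov chain that does not hold in general (see Remark \ref{R1}).

This paper shows that the capacity region of a c-q BCD cannot be computed from the channel.
From a Turing machine, we construct a degraded c-q broadcast channel and a rate pair.
The pair is achievable if the machine halts, and it is farther than any prescribed distance from the capacity region otherwise.
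The alphabet and the dimensions of the channel are finite and depend on the machine.
This excludes every formula that can be evaluated by an algorithm for all finite channels, in particular the superposition region on any computable number of letters.
The same construction shows that the outer bound of \cite{YHD} is not tight.
Thus, both questions of \cite{YHD} have negative answers.

The closest earlier results do not assume degradedness.
Tikku, Berta, and Renes \cite{TBR} showed that the private information of c-q wiretap channels is not additive.
Recently, Xiao \cite{Xiao} proved that the quantum capacity is uncomputable, by way of the regularized maximum of $H(Y^n)-H(Z^n)$ for a pair of c-q channels.
Neither effect occurs for a degraded pair.
There, data processing makes $H(Y^n)-H(Z^n)$ subadditive, and both quantities are single-letter.
Wydaeghe \cite{Wydaeghe} constructed a classical Gaussian network with many relays whose capacity is a noncomputable number.
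Two of our ingredients appear in these works.
The paper \cite{Wydaeghe} represents the projections of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} by covariance matrices of blocks of inputs, and the paper \cite{Xiao} uses weak quantum signals at separated scales.
Our result shows that uncomputability remains with one sender, two receivers, and a degraded channel.

In our channel, the input is essentially a vector $x\in\RR^d$.
Receiver $Z$ obtains a very weak coherent state with amplitude proportional to $x$.
Receiver $Y$ obtains the same state, together with noisy coherent states that carry linear images $A_1x,\ldots,A_Jx$, where $A_1=I$.
Let $\Gamma$ be the covariance matrix of a block of inputs.
The balance between Receiver $Z$ and the first signal favors $\Gamma=I+S$ with $S^2=I$.
The $J$ signals have widely separated photon numbers, so that their entropies simply add at the relevant order.
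Hence, each signal with $j\ge2$ imposes its own penalty on $A_jSA_j^T$.
Whether all of these penalties can be made small is undecidable.

The main difficulty is the converse part.
It has to treat every input distribution, with an error per letter that is independent of the block length.
We perturb the objective function so that its maximizer is stable, in the sense that a change of measure with small relative entropy hardly moves its mean and covariance.
This step is related to the measure decompositions of Eldan \cite{Eldan} and to the entropic stability of Chen and Eldan \cite{CE}.
Then, we prove that weak coherent states mixed by a stable distribution have nearly the entropy of the Gaussian mixture with the same covariance (Theorem \ref{T3}).

We proceed in the following order.
Section \ref{S2} formulates the problem and states the main results.
Sections \ref{S3} and \ref{S4} prepare the entropy bound and the undecidable matrix problem, respectively.
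Section \ref{S5} constructs the channel.
Sections \ref{S6} and \ref{S7} prove the direct and converse parts for this channel, and Section \ref{S8} derives the main results from them.
Section \ref{S9} lists the questions that remain open.

\section{Degraded classical-quantum broadcast channels}\label{S2}
\subsection{Formulation}
Logarithms are natural.
A c-q broadcast channel $W$ consists of a finite set $\cX$ and of finite-dimensional states $W_x$ and $W_{Z,x}$, $x\in\cX$, which are given to Receivers $Y$ and $Z$, respectively.
A code of length $n$ maps a common message and a private message to an element of $\cX^n$.
Receiver $Y$ decodes both messages by a POVM, and Receiver $Z$ decodes the common message by a POVM.
A pair $(R_A,R_B)$ of common and private rates is achievable when both average error probabilities can be made to vanish as $n\to\infty$.
The capacity region $\cC(W)$ is the closure of the set of achievable pairs.
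By definition, $\cC(W^{\otimes m})=m\,\cC(W)$.

The channel is degraded when one quantum channel maps $W_x$ to $W_{Z,x}$ for all $x$.
Let $\cC_n(W)$ be the set of nonnegative pairs that satisfy
\begin{align}
nR_A\le I(U;Z^n),\qquad nR_B\le I(X^n;Y^n|U)
\end{align}
for some classical variable $U$ and some distribution $P_{UX^n}$.

\begin{proposition}[{\cite[Theorem 1 and Eqs. (21), (22)]{YHD}}]\label{P1}
For a degraded channel, $\cC(W)$ is the closure of $\bigcup_n\cC_n(W)$.
\end{proposition}

\subsection{Uncomputability}
Let $\fD$ be the class of channels such that $W_{Z,x}$ is pure, $W_x=W'_x\otimes W_{Z,x}$, and the matrices $W'_x$ and $W_{Z,x}$ have rational entries.
Such a channel is degraded by a partial trace.

\begin{theorem}\label{T1}
There is an algorithm that, given a Turing machine $\cM$ and a positive integer $L$, outputs a channel $W\in\fD$ and a rational rate pair $\bR$ with the following properties.
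If $\cM$ halts on the empty input, then $\bR\in\cC(W)$.
Otherwise, the Euclidean distance from $\bR$ to $\cC(W)$ is at least $L$.
\end{theorem}

\begin{corollary}\label{C1}
Fix $L>0$.
\begin{itemize}
\item[(i)] No algorithm outputs, for every $W\in\fD$, a rational polygon within Hausdorff distance $L$ of $\cC(W)$.
\item[(ii)] For every computable function $n(W)$, there is $W\in\fD$ such that the convex hull of $\bigcup_{n\le n(W)}\cC_n(W)$ has Hausdorff distance larger than $L$ from $\cC(W)$.
\end{itemize}
\end{corollary}

\begin{remark}\label{R1}
For a single degraded channel, Theorems 1 and 3 of \cite{HC} state that $\cC(W)$ is the closed convex hull of $\cC_1(W)$.
By Corollary \ref{C1}, this is false.
The proof there derives $I(M_A;Y_i|Y^{i-1})\le I(M_A;Y_i)$ from the Markov chain $Y^{i-1}-M_A-Y_i$, where $M_A$ is the common message.
This chain fails because the outputs remain correlated through the private message.
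The universal codes and the results on multiple access channels in \cite{HC} do not use this step.
\end{remark}

\subsection{Outer bound with a quantum auxiliary system}
Let $\cC_Q(W)$ be the closure of the set of nonnegative pairs that satisfy
\begin{align}
R_A\le I(T;Z),\qquad R_B\le I(X;Y|T)
\end{align}
for some state $\sum_xP_X(x)|x\rangle\langle x|\otimes\rho_{T,x}\otimes W_x\otimes W_{Z,x}$, where $T$ is a finite-dimensional quantum system.
Every degraded channel satisfies $\cC(W)\subset\cC_Q(W)$ \cite[Theorem 2]{YHD}.

\begin{theorem}\label{T2}
There is $W\in\fD$ with $\cC(W)\ne\cC_Q(W)$.
\end{theorem}

\section{Entropy of mixtures of coherent states}\label{S3}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.
The letters $G,G',G''$ denote standard Gaussian vectors.

\subsection{Basic properties}
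For $v\in\RR^N$, let $|v\rangle$ be the $N$-mode coherent state with real amplitude $v$, so that $\langle v|v'\rangle=e^{-\|v-v'\|^2/2}$.
For a random vector $V$ with finite second moment, we put
\begin{align}
H_c(V):=H\big(\EE|V\rangle\langle V|\big).
\end{align}
We denote by $H_c(V'|V)$ the average of $H_c$ over the conditional distributions of $V'$ given $V$.
We define $s$ on $[0,\infty)$ by $s(m(m+1)):=(m+1)\log(m+1)-m\log m$.
At $t=m(m+1)$ we have $s'(t)=\log(1+1/m)/(2m+1)$.
Hence, $s$ is increasing and concave, and, as $t\to0$,
\begin{align}
\frac{s(t)}{t}-\log\frac et,\qquad s'(t)-\log\frac1t,\qquad ts''(t)+1
\quad\hbox{are } O\Big(t\log\frac1t\Big).\label{sexp}
\end{align}

\begin{lemma}\label{L1}
The quantity $H_c$ is invariant under translations and orthogonal maps, and
\begin{align}
&H_c(V)+H_c(V'|V)\le H_c(V,V')\le H_c(V)+H_c(V'),\label{chain}\\
&H_c(V)\le\Tr s(\Cov V)\le Ns(\EE\|V\|^2/N).\label{maxent}
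\end{align}
The first inequality in \eqref{maxent} is an equality for Gaussian $V$.
If $V,V'\in\RR^N$ satisfy $\EE\|V\|^2,\EE\|V'\|^2\le N$ and $\EE\|V-V'\|^2\le\delta^2N$ with $0<\delta\le1$, then
\begin{align}
|H_c(V)-H_c(V')|\le2Ns(2\delta).\label{cont}
\end{align}
\end{lemma}

\begin{proof}
Translations and orthogonal maps preserve the inner products $\langle v|v'\rangle$.
The difference $H_c(V,V')-H_c(V'|V)$ is the Holevo information about $V$ in all modes.
Discarding the modes of $V'$ reduces it to $H_c(V)$.
This and subadditivity give \eqref{chain}.

The two quadratures of $\EE|V\rangle\langle V|$ are uncorrelated and have covariance matrices $\frac12I+2\Cov V$ and $\frac12I$.
An eigenvalue $t=m(m+1)$ of $\Cov V$ thus gives the symplectic eigenvalue $m+\frac12$.
The entropy formula and the maximum entropy property of Gaussian states \cite{HSH}, and the concavity of $s$, give \eqref{maxent} and its equality case.

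Finally, $V'$ is a linear combination of $V$, $\sqrt\delta V$, and $\sqrt{1+1/\delta}\,(V'-V)$ with the coefficients $\frac1{1+\delta}$, $\frac{\sqrt\delta}{1+\delta}$, and $\sqrt{\frac{\delta}{1+\delta}}$.
Their squares sum to one, so $V'$ is one component of an orthogonal image of this triple.
Then, \eqref{chain} and \eqref{maxent} give $H_c(V')\le H_c(V)+Ns(\delta)+Ns(2\delta)$.
Exchanging $V$ and $V'$, we obtain \eqref{cont}.
\end{proof}

\subsection{Stable distributions}
For a distribution $Q$ on $\RR^N$, we denote its mean by $\mu_Q$ and its covariance matrix by $\Gamma_Q$.
Let $K\ge2$.
A finitely supported distribution $P$ is called \emph{$K$-stable} when every distribution $Q$ on the support of $P$ satisfies
\begin{align}
\|\mu_Q-\mu_P\|^2&\le KD(Q\|P),\label{st1}\\
\|\Gamma_Q-\Gamma_P\|_1&\le K\Big(\sqrt{ND(Q\|P)}+D(Q\|P)\Big).\label{st2}
\end{align}
This property is preserved by translations and orthogonal maps.
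The aim of this section is the following counterpart of \eqref{maxent}.

\begin{theorem}\label{T3}
There is an absolute constant $C$ with the following property.
If $X\in\RR^N$ has a $K$-stable distribution with covariance matrix $\Gamma$, and $0<\epsilon\le K^{-C}$, then
\begin{align}
H_c(\sqrt\epsilon X)\ge\epsilon\Big(\log\frac e\epsilon\Big)\Tr\Gamma-\epsilon\Tr\Gamma\log\Gamma-K^C\epsilon^{41/40}N.
\end{align}
\end{theorem}

We repeatedly use the variational formula
\begin{align}
\log\EE_Pe^{\phi}=\max_Q\big(\EE_Q\phi-D(Q\|P)\big).\label{DV}
\end{align}

\begin{lemma}\label{L2}
Let $P$ be $K$-stable with mean zero and covariance matrix $\Gamma$, and let $B$ be a symmetric matrix.
Then,
\begin{align}
&\Lambda(y):=\log\EE_Pe^{\langle y,X\rangle}\le K\|y\|^2/4,\qquad\Gamma\le KI,\label{b1}\\
&\EE_Q\langle X,BX\rangle\le\Tr B\Gamma+K\|B\|\Big(\sqrt{ND(Q\|P)}+2D(Q\|P)\Big),\label{b2}\\
&\log\EE_Pe^{\langle X,BX\rangle}\le\Tr B\Gamma+K^2\|B\|^2N\quad\hbox{when }\|B\|\le1/(4K).\label{b3}
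\end{align}
The relations \eqref{b1} need only \eqref{st1}.
\end{lemma}

\begin{proof}
By \eqref{DV} and \eqref{st1}, $\Lambda(y)\le\max_{D\ge0}(\|y\|\sqrt{KD}-D)=K\|y\|^2/4$.
Expansion at $y=0$ gives the bound on $\Gamma$.
Since $\EE_Q\langle X,BX\rangle=\Tr B\Gamma_Q+\langle\mu_Q,B\mu_Q\rangle$, stability gives \eqref{b2}.
By \eqref{DV} and \eqref{b2}, the left side of \eqref{b3} is at most $\Tr B\Gamma+\max_{D\ge0}(K\|B\|\sqrt{ND}-D/2)$.
\end{proof}

The next lemma explains why stable distributions suffice for the converse part.

\begin{lemma}\label{L3}
Let $K_0\ge2$ and $0<\tau\le1$.
Let $F$ be a continuous function of the distributions on a finite subset of $\RR^N$ such that $F(Q)-K_0H(Q)$ is convex.
Put
\begin{align}
\Psi(Q):=\|\mu_Q\|^2+\tau\Tr(I+\Gamma_Q)^{-1}.\label{Psi}
\end{align}
Then, every maximizer $P$ of $F+\Psi$ is $K$-stable with $K=(1+K_0)^4/\tau$.
\end{lemma}

\begin{proof}
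We restrict all functions to the simplex on the support of $P$, of which $P$ is a relative interior point.
Replace $F-K_0H$ by an affine function that supports it at $P$.
Then, $P$ is still a maximizer, and the new objective function is smooth at $P$, so its derivative vanishes there.
The first-order Taylor remainder of $H$ at $P$ is $-D(Q\|P)$.
Hence,
\begin{align}
\Psi(Q)-\Psi(P)-\Psi'(P)(Q-P)\le K_0D,\qquad D:=D(Q\|P).\label{breg}
\end{align}
Put $m:=\mu_Q-\mu_P$, $a:=I+\Gamma_P$, and $b:=I+\Gamma_Q$.
The derivative of the covariance matrix in the direction $Q-P$ is $b-a+mm^T$.
Thus, the left side of \eqref{breg} equals
\begin{align}
\|m\|^2+\tau\langle m,a^{-2}m\rangle+\tau\|a^{-1}(b-a)b^{-1/2}\|_2^2.
\end{align}
The first term gives \eqref{st1} with the constant $K_0$, so that $\|a\|\le1+K_0$ by \eqref{b1}.
For $y:=\|b-a\|_1$, the H\"{o}lder inequality and the third term give
\begin{align}
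y^2\le\|a\|^2\,\|a^{-1}(b-a)b^{-1/2}\|_2^2\,\Tr b\le(1+K_0)^2\frac{K_0D}{\tau}\big((1+K_0)N+y\big)\le K(N+y)D.
\end{align}
Therefore, $y\le\sqrt{KND}+KD$, which implies \eqref{st2}.
\end{proof}

\subsection{Bilinear forms}
In the rest of this section, $C$ denotes absolute constants, and $p\lesssim q$ means $p\le K^Cq$.
The point of the next lemma is that the quadratic term has its exact Gaussian coefficient, with a remainder that is linear in $N$.

\begin{lemma}\label{L4}
Let $X$ and $X'$ be independent with a common $K$-stable distribution $P$ of mean zero and covariance matrix $\Gamma$.
If $B$ is symmetric and $\|B\|\le z\le K^{-C}$ for a sufficiently large $C$, then
\begin{align}
\log\EE e^{\langle X,BX'\rangle}-\frac12\Tr(B\Gamma)^2\lesssim z^{13/6}N.
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction.}
Put $f(y):=\Lambda(y)-\frac12\langle y,\Gamma y\rangle$.
Let $Q(x)$ be proportional to $e^{\Lambda(Bx)}P(x)$, let $D:=D(Q\|P)$, and let $h$ have the distribution of $BX$ under $Q$.
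Since $\Lambda\ge0$, we have
\begin{align}
0\le\log\EE e^{\langle X,BX'\rangle}=\EE\Lambda(h)-D\le\frac12\EE\langle h,\Gamma h\rangle+\EE f(h).
\end{align}
By \eqref{b1} and \eqref{b2}, $D\le\EE\Lambda(h)\le K^2z^2(N+D)$.
Hence, $D\lesssim z^2N$ and $\EE\|h\|^2\lesssim z^2N$.
Applying \eqref{b2} to $B\Gamma B$, we obtain $\EE\langle h,\Gamma h\rangle-\Tr(B\Gamma)^2\lesssim z^3N$.
It remains to show $\EE f(h)\lesssim z^{13/6}N$.
We use the two scales $a:=z^{3/4}$ and $b:=z^{11/12}$, which satisfy $z\le b\le a$.

\emph{Step 2: Gaussian noise hardly changes $f$.}
Let $P_y(x):=e^{\langle y,x\rangle-\Lambda(y)}P(x)$.
Since $D(P_y\|P)\le\langle y,\mu_{P_y}\rangle$, \eqref{st1} gives $D(P_y\|P)\le K\|y\|^2$.
As $\nabla^2f(y)=\Gamma_{P_y}-\Gamma$, the relations \eqref{b1} and \eqref{st2} give
\begin{align}
f(y)\le K\|y\|^2,\qquad\nabla^2f(y)\ge-KI,\qquad\|\nabla^2f(y)\|_1\le K^2\big(\sqrt N\|y\|+\|y\|^2\big).\label{fprop}
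\end{align}
Thus, every random vector $y$ with $\EE\|y\|^2\lesssim a^2N$ satisfies $\EE\|\nabla^2f(y)\|_1\lesssim aN$.
For such $y$ and an independent $G$, the heat equation yields
\begin{align}
|\EE f(y+\sqrt tG)-\EE f(y)|\lesssim a^3N=z^{9/4}N\qquad(0\le t\le5a^2).\label{heat}
\end{align}

\emph{Step 3: The noisy vector $h+bG$ is nearly Gaussian.}
Let $Q_1$ and $P_1$ be the distributions of $BX/b+G$ under $Q$ and $P$, respectively, and let $\gamma$ be the standard Gaussian distribution.
Then,
\begin{align}
D(Q_1\|\gamma)\stackrel{(a)}{\le}2D(Q_1\|P_1)+\log\EE_{P_1}\frac{dP_1}{d\gamma}
\stackrel{(b)}{\le}2D+\log\EE e^{\langle BX,BX'\rangle/b^2}
\stackrel{(c)}{\lesssim}(z/b)^4N.
\end{align}
Here, Step $(a)$ is \eqref{DV} for $\phi=\log(dP_1/d\gamma)$.
Step $(b)$ uses data processing and a Gaussian integral.
Step $(c)$ uses \eqref{b1} for $X$ and then \eqref{b3} for $X'$.
Talagrand's inequality \cite{Talagrand} states that $Q_1$ and $\gamma$ have a coupling whose mean square distance is at most $2D(Q_1\|\gamma)$.
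Hence, we can write
\begin{align}
h+bG=bG'+u,\qquad\EE\|u\|^2\lesssim z^4b^{-2}N=z^{13/6}N,\label{coup}
\end{align}
where $G$ is independent of $h$.

\emph{Step 4: A midpoint inequality.}
Take $G''$ independent of all previous variables, and put
\begin{align}
y_t:=(1+t)bG'+(1-t)u+aG''\qquad(-1\le t\le1).
\end{align}
Let $M_t$ be the negative part of $\nabla^2f(y_t)$.
By Step 2, $0\le M_t\le KI$ and $\EE\Tr M_t\lesssim aN$.
Since $dy_t/dt=bG'-u$, Taylor's formula gives
\begin{align}
2f(y_0)\le f(y_1)+f(y_{-1})+\int_{-1}^1(1-|t|)\Big(2b^2\langle G',M_tG'\rangle+2K\|u\|^2\Big)dt.\label{mid}
\end{align}
For a fixed matrix $0\le M\le KI$, we have $\log\EE e^{\langle G',MG'\rangle/(4K)}=-\frac12\log\det(I-\frac{M}{2K})\le\frac{\Tr M}{2K}$.
We apply \eqref{DV} to the conditional distribution of $G'$ given $y_t$.
This gives
\begin{align}
\EE\langle G',M_tG'\rangle\le4K\,I(G';y_t)+2\EE\Tr M_t\lesssim\big((b/a)^2+a\big)N,
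\end{align}
where we used the Gaussian channel bound $I(G';y_t)\le\EE\|y_t-aG''\|^2/(2a^2)$.
As $b^2((b/a)^2+a)\le2z^{13/6}$, the expectation of the integral in \eqref{mid} is $\lesssim z^{13/6}N$.

Now, $y_0=h+bG+aG''$, $y_1=2bG'+aG''$, and $y_{-1}=2u+aG''$.
By \eqref{heat}, the expectations of $f$ at these points equal $\EE f(h)$, $f(0)=0$, and $\EE f(2u)$, respectively, up to errors $\lesssim z^{9/4}N$.
By \eqref{fprop} and \eqref{coup}, $\EE f(2u)\lesssim z^{13/6}N$.
Thus, \eqref{mid} gives $\EE f(h)\lesssim z^{13/6}N$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
We may assume that $X$ has mean zero and that $\Gamma$ is diagonal with entries $\gamma_i\le K$.
We define $\sigma_i>0$ and $r_i\in(0,1)$ by
\begin{align}
\sigma_i^2:=\gamma_i+\epsilon^{1/20},\qquad\frac{r_i}{1-r_i^2}=\epsilon\sigma_i^2.
\end{align}
Let $h_k$ be the Hermite polynomials that are orthonormal for the standard Gaussian distribution.
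For $0<w<1$, Mehler's formula reads
\begin{align}
M_w(u,u'):=\sum_{k\ge0}w^kh_k(u)h_k(u')=\frac1{\sqrt{1-w^2}}\exp\frac{2wuu'-w^2(u^2+u'^2)}{2(1-w^2)}.\label{mehler}
\end{align}
With $u_i:=x_i/\sigma_i$, we put
\begin{align}
|\varphi_x\rangle:=\bigotimes_{i=1}^N\Big(M_{r_i}(u_i,u_i)^{-1/2}\sum_kr_i^{k/2}h_k(u_i)|k\rangle\Big),\qquad
\Omega:=\bigotimes_{i=1}^N\Big(\sum_kr_i^k|k\rangle\langle k|\Big).
\end{align}
By \eqref{mehler}, $\langle\varphi_x|\varphi_{x'}\rangle=e^{-\epsilon\|x-x'\|^2/2}$.
Hence, $\rho:=\EE|\varphi_X\rangle\langle\varphi_X|$ has the entropy $H_c(\sqrt\epsilon X)$.
The relative entropy $D(\rho\|\Omega)$ is at most the sandwiched R\'{e}nyi divergence of order two, $\log\Tr(\rho\Omega^{-1/2})^2$ \cite{MDSFT}.
That is, for an independent copy $X'$ of $X$,
\begin{align}
H_c(\sqrt\epsilon X)\ge-\Tr\rho\log\Omega-\log\EE\langle\varphi_X|\Omega^{-1/2}|\varphi_{X'}\rangle^2.\label{renyi}
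\end{align}
To justify \eqref{renyi} for the unbounded operator $\Omega^{-1/2}$, apply it to normalized truncations of the finitely many vectors $\varphi_x$ and pass to the limit.
All series involved converge absolutely.

The mean of $k$ in the $i$-th factor of $\varphi_x$ is $r\partial_r\log M_r(u_i,u_i)$ at $r=r_i$, which is at least $r_iu_i^2/(1+r_i)^2$.
Since $r_i\le\epsilon\sigma_i^2$ and $\gamma_i\log(\sigma_i^2/\gamma_i)\le\epsilon^{1/20}$, we obtain
\begin{align}
-\Tr\rho\log\Omega\ge\sum_i\epsilon\gamma_i\frac{1-r_i}{1+r_i}\log\frac1{\epsilon\sigma_i^2}
\ge\epsilon\sum_i\gamma_i\log\frac1{\epsilon\gamma_i}-K^C\epsilon^{41/40}N.\label{first}
\end{align}

Let $B$ be diagonal with the entries $B_i:=2\sqrt{r_i}/((1-r_i)\sigma_i^2)$.
Using \eqref{mehler} with $w=\sqrt{r_i}$, we find
\begin{align}
\langle\varphi_x|\Omega^{-1/2}|\varphi_{x'}\rangle^2=\Big(\prod_i(1+r_i)\Big)\exp\big(\langle x,Bx'\rangle-2\epsilon\|x\|^2-2\epsilon\|x'\|^2\big).
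\end{align}
By the H\"{o}lder inequality, the logarithm of its expectation is at most
\begin{align}
\sum_ir_i+(1-\sqrt\epsilon)\log\EE e^{\langle X,BX'\rangle/(1-\sqrt\epsilon)}+2\sqrt\epsilon\log\EE e^{-2\sqrt\epsilon\|X\|^2}.\label{second}
\end{align}
We have $B_i^2\le4\epsilon/((1-r_i)^2\sigma_i^2)$.
Thus, Lemma \ref{L4} applies to the second term with $z=3\epsilon^{19/40}$, and $z^{13/6}\lesssim\epsilon^{41/40}$.
We apply \eqref{b3} to the third term.
Up to errors $\lesssim\epsilon^{41/40}N$, the three terms of \eqref{second} are at most $\epsilon\Tr\Gamma$, $2\epsilon\Tr\Gamma$, and $-4\epsilon\Tr\Gamma$, respectively.
Their sum is $-\epsilon\Tr\Gamma$.
Substituting this and \eqref{first} into \eqref{renyi}, we obtain Theorem \ref{T3}.

\section{An undecidable problem about reflections}\label{S4}
A \emph{reflection} is a real symmetric matrix $S$ with $S^2=I$.
An \emph{instance} is a list of real $d_j\times d$ matrices $A_1,\ldots,A_J$ with computable entries such that $J\ge2$, $A_1=I$, and $A_jA_j^T=I$.
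On $\RR^d\otimes\RR^n$, we abbreviate $A_j\otimes I$ to $A_j$.
We put
\begin{align}
\omega:=\inf_{n,S}\frac1n\sum_{j=2}^J\|A_jSA_j^T\|_1\le Jd,\label{omega}
\end{align}
where $S$ ranges over the reflections on $\RR^d\otimes\RR^n$.
A reflection is \emph{exact} when $A_jSA_j^T=0$ for all $j\ge2$.

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.
A label $\alpha=(q,a)$ consists of a question $q$ to one of the two players and an answer $a$.
The set $\cL$ consists of the losing pairs of labels whose questions are asked together with positive probability.
The passage from strategies to real matrices is written out in \cite[Section 4]{Wydaeghe}.

\begin{proposition}[{\cite[Theorem 12.6]{JNVWY}}]\label{P2}
From a Turing machine $\cM$, one can compute a finite set of labels $(q,a)$ and a set $\cL$ of pairs of labels with different questions such that the following holds.
If $\cM$ halts, there are real symmetric projections $p_\alpha$ on some $\RR^n$ with $\sum_ap_{q,a}=I$ for all $q$ and $p_\alpha p_{\alpha'}=0$ for all $(\alpha,\alpha')\in\cL$.
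Otherwise, for every $n$ and all POVMs $\{\Pi_{q,a}\}_a$ on $\RR^n$, we have $\frac1n\sum_{(\alpha,\alpha')\in\cL}\Tr\Pi_\alpha\Pi_{\alpha'}\ge\frac12$.
\end{proposition}

We rewrite these conditions as linear relations among orthogonal matrices.
This is in the spirit of the description of Connes' embedding problem by second moments of unitaries \cite{DJ}.

\begin{lemma}\label{L5}
From $\cM$, one can compute an instance and a rational $\omega_0>0$ such that an exact reflection exists if $\cM$ halts, and $\omega\ge\omega_0$ otherwise.
\end{lemma}

\begin{proof}
Consider an $\ell\times\ell$ array $O$ of $n\times n$ matrices with the following diagonal blocks: the $1\times1$ blocks $u_0$, $u_\alpha$ for each label, and $u_{\alpha\alpha'}$ for each pair in $\cL$, and a $2\times2$ block $w_\alpha$ for each label.
We require that all entries outside these blocks vanish, and that
\begin{align}
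5w_\alpha=\begin{pmatrix}3u_0&4u_\alpha\\4u_\alpha&-3u_0\end{pmatrix},\qquad
\sum_a(u_0-u_{q,a})=2u_0,\qquad
u_{\alpha\alpha'}=u_\alpha+u_{\alpha'}-u_0.\label{rel}
\end{align}
To each position $(r,r')$ outside the blocks, we assign the pair of basis vectors $(\bm a,\bm b):=(e_r,e_{r'})$ of $\RR^\ell$.
Read entrywise, each relation in \eqref{rel} has the form $\sum_ic_iO_{r_ir'_i}=0$, where the positions lie in distinct diagonal blocks.
To it, we assign the unit vectors $\bm a$ and $\bm b$ proportional to $\sum_ic_ie_{r_i}$ and $\sum_ie_{r'_i}$.
Then, $\bm a^TO\bm b$ is a nonzero multiple of $\sum_ic_iO_{r_ir'_i}$ plus a combination of entries outside the blocks.
We set $d:=2\ell$ and $A_2:=(I_\ell\ \ 0)$, and we let $A_3,\ldots,A_J$ be the matrices
$\big(\begin{smallmatrix}\bm a^T&0\\0&\bm b^T\end{smallmatrix}\big)$
for all assigned pairs.

Assume that $\cM$ halts.
Put $u_0:=I$ and $u_\alpha:=I-2p_\alpha$, and define the other blocks by \eqref{rel}.
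Then, $O$ is orthogonal and meets all requirements.
Hence, $S:=\big(\begin{smallmatrix}0&O\\O^T&0\end{smallmatrix}\big)$ is an exact reflection.

Assume that $\cM$ does not halt.
Let $S$ be any reflection, let $O$ be its upper right block, and put $\beta:=\frac1n\sum_{j\ge2}\|A_jSA_j^T\|_1$.
We write $M\approx M'$ when $\frac1n\|M-M'\|_1\le C'\beta$ with a constant $C'$ computable from the instance.
All matrices below have computably bounded operator norms, so that $\approx$ is compatible with sums and products.
Since $S^2=I$ and $A_2SA_2^T\approx0$, we have $OO^T\approx I$.
Also $O^TO\approx I$, because the two matrices have the same spectrum.
The conditions for $j\ge3$ show that the entries outside the blocks are $\approx0$, and that \eqref{rel} holds with $\approx$.
Hence, every diagonal block $u$ satisfies $u^Tu\approx uu^T\approx I$.

The off-diagonal entry of $w_\alpha^Tw_\alpha\approx I$ gives $u_0^Tu_\alpha\approx u_\alpha^Tu_0$.
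Thus, the symmetric part of $u_0^Tu_\alpha$ is a contraction whose square is $\approx I$.
Rounding its eigenvalues to $\pm1$, we find a projection $p_\alpha$ with $u_0^Tu_\alpha\approx I-2p_\alpha$.
The second relation in \eqref{rel} gives $\Sigma_q:=\sum_ap_{q,a}\approx I$.
The third gives $(I-2p_\alpha-2p_{\alpha'})^2\approx I$, that is, $p_\alpha p_{\alpha'}+p_{\alpha'}p_\alpha\approx0$ on $\cL$.

Define $m_q:=\max(\Sigma_q,1)^{-1/2}\approx I$ by functional calculus.
The matrices $m_qp_{q,a}m_q$ sum to $\min(\Sigma_q,1)$.
We add the remainder $I-\min(\Sigma_q,1)\approx0$ to one of them, and obtain POVMs with $\Pi_\alpha\approx p_\alpha$.
Proposition \ref{P2} now gives $\frac12\le C'\beta$ with a computable integer $C'$.
We take $\omega_0:=1/(2C')$.
\end{proof}

\section{Channel construction}\label{S5}
\subsection{Parameters}
We fix an instance and a small rational $\tau>0$.
For $j=1,\ldots,J$, we put
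\begin{align}
\kappa_j:=\tau^{J+1-j},\quad\nu_j:=\tau^{2j},\quad\Delta:=\kappa_j^2\nu_j=\tau^{2J+2},\quad\epsilon:=e^{-1/\tau},\quad\lambda:=\epsilon/\Delta.
\end{align}
From now on, $\tau\le1/C'$, and $o(1)$ denotes a quantity of absolute value at most $C'\sqrt\tau$, where $C'$ is computable from $d$ and $J$.
In particular, these bounds do not depend on the block length.
Sums over $j$ run from $1$ to $J$ unless stated otherwise.

We put $s_j:=s(\nu_j(1+\kappa_j))$ and $b_j:=s'(\nu_j(1+\kappa_j))/\kappa_j\ge1/\kappa_j$, and define $\psi_j$ on $[0,\infty)$ by
\begin{align}
s(\nu_j(1+\kappa_jt))=s_j+\Delta\big(b_j(t-1)-\psi_j(t)\big).\label{psi}
\end{align}
The function $\psi_j$ is convex, and $\psi_j(1)=\psi_j'(1)=0$.
By \eqref{sexp},
\begin{align}
\psi_j''(t)=-\nu_js''(\nu_j(1+\kappa_jt))=\frac{1+o(1)}{1+\kappa_jt}\ge\frac13\qquad(0\le t\le1/\tau).\label{psi2}
\end{align}
In particular, $\psi_j(t)=\frac12(t-1)^2+o(1)$ on $[0,100]$.
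We also put
\begin{align}
b_0&:=(1+\lambda)s'(\epsilon)-\log\frac e{2\epsilon}=\log2-1+o(1),\label{b0}\\
c(x)&:=\Delta\Big(b_0\|x\|^2+\sum_jb_j\|A_jx\|^2\Big).\label{cost}
\end{align}
The quadratic form $c$ is nonnegative because $A_1=I$ and $b_0+b_1>0$.

Finally, we divide $\RR$ into finitely many intervals with rational endpoints.
For $t\in\RR$, let $\hat t$ be the conditional mean of a standard Gaussian variable on the interval that contains $t$, and let $\cQ$ be the finite set of these values.
The map acts on vectors coordinatewise.
For a scalar $G$, the variable $\hat G$ has mean zero and variance at most one.
We choose the intervals so that $\delta^2:=\EE(G-\hat G)^2$ satisfies
\begin{align}
s(2\delta)\le\tau\epsilon.\label{delta}
\end{align}

\subsection{The channel}
We choose an integer $k\ge2$ with $\log k>\max_{x\in\cQ^d}c(x)$.
An input letter is a pair $(x,\xi)\in\cQ^d\times\mathbb{Z}_k$.
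Receiver $Z$ obtains the pure state $|\sqrt\epsilon x\rangle$.
Receiver $Y$ obtains the tensor product of the following systems.
\begin{itemize}
\item A copy of $|\sqrt\epsilon x\rangle$.
\item For $j=1,\ldots,J$, a system $Y_j$ in the coherent state of amplitude $\sqrt{\nu_j}(\sqrt{\kappa_j}A_jx+\hat G_j)$, averaged over a standard Gaussian vector $G_j\in\RR^{d_j}$.
\item A classical symbol $Y_0\in\mathbb{Z}_k$, which is uniform with probability $\pi_x$ and equals $\xi$ otherwise. The number $\pi_x$ is chosen so that $Y_0$ has the entropy $c(x)$.
\end{itemize}
The symbol $Y_0$ takes the place of an input cost.
The resulting channel $W$ is degraded.
It is finite-dimensional because only finitely many coherent states occur.
By translation invariance, the state of Receiver $Y$ has the entropy $h_0+c(x)$, where $h_0:=\sum_jH_c(\sqrt{\nu_j}\hat G_j)$.
Our target rates are
\begin{align}
R_A^*:=d\epsilon\log2,\qquad
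R_B^*:=\log k-h_0+\sum_jd_js_j-\Delta\Big(b_0d+\sum_jb_jd_j+\frac d2\Big).\label{target}
\end{align}
Since $h_0\le\sum_jd_js_j$ by \eqref{maxent}, we have $R_B^*\ge\log2-o(1)$.

For a block of length $n$, we put $N:=nd$ and write the input as $(\bX,\bxi)$ with $\bX=(X_1,\ldots,X_n)\in\RR^d\otimes\RR^n$.

\section{Direct part}\label{S6}
\subsection{Rates from one input distribution}
The following lemma is an application of the method of types \cite{CK}.

\begin{lemma}\label{L6}
Consider any degraded c-q broadcast channel and any distribution $P$ on $\cX^n$.
Let $\bar P$ be the average of its $n$ marginals, and put $W_{Z,\bar P}:=\sum_x\bar P(x)W_{Z,x}$.
Then, the capacity region contains the pair
\begin{align}
\Big(H(W_{Z,\bar P})-\frac1nH(Z^n),\ \frac1nI(X^n;Y^n)\Big).
\end{align}
\end{lemma}

\begin{proof}
Take $m$ independent blocks with the distribution $P$, and permute the $mn$ letters by an independent uniform permutation $U$.
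Then, $H(Z^{mn}|U)=mH(Z^n)$ and $I(X^{mn};Y^{mn}|U)=mI(X^n;Y^n)$.
Given its type $Q$, the permuted input is uniform on the type class.
Hence, the conditional state $\rho_Q$ of $Z^{mn}$ has all marginals equal to $W_{Z,Q}$, and $\rho_Q\le(mn+1)^{|\cX|}W_{Z,Q}^{\otimes mn}$.
The concavity of the entropy and the operator monotonicity of the logarithm give
\begin{align}
H(Z^{mn})\ge\EE H(\rho_Q)\ge mn\,\EE H(W_{Z,Q})-|\cX|\log(mn+1).
\end{align}
As $m\to\infty$, the type converges to $\bar P$ in probability.
Proposition \ref{P1} gives the claim.
\end{proof}

\subsection{Evaluation for an exact reflection}
\begin{lemma}\label{L7}
If the instance has an exact reflection, then
$(R_A^*-\epsilon\,o(1),\,R_B^*-\Delta\,o(1))\in\cC(W)$.
\end{lemma}

\begin{proof}
Let $S$ be exact.
Replacing $S$ by $S\otimes\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$, which doubles $n$, we may assume that the $d\times d$ diagonal block of $S$ at each of the $n$ letters is zero.
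Let $\bX$ be Gaussian with mean zero and covariance matrix $\Gamma:=I+S$.
Each $X_i$ is a standard Gaussian vector, and $\Gamma$ has the eigenvalues $0$ and $2$ with equal multiplicities.
We apply Lemma \ref{L6} to the input $(\hat{\bX},\bxi)$, where $\bxi$ is uniform and independent of $\bX$.
By \eqref{cont} and \eqref{delta}, removing the quantization of $\bX$ and of the noises changes each value of $H_c$ below by at most $\epsilon\,o(1)$ per letter.

By Lemma \ref{L1} and \eqref{sexp}, the first rate in Lemma \ref{L6} is
\begin{align}
ds(\epsilon)-\frac d2s(2\epsilon)+\epsilon\,o(1)=R_A^*+\epsilon\,o(1).
\end{align}
For the second rate, put $V_j:=\sqrt{\nu_j}(\sqrt{\kappa_j}A_j\bX+\bm G_j)$ with independent standard Gaussian vectors $\bm G_j$.
We discard the copy of $Z^n$ from $Y^n$.
The string $Y_0^n$ is uniform and independent of the other outputs, and $\EE c(\hat X_i)\le\Delta(b_0d+\sum_jb_jd_j)$.
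Using \eqref{chain}, we obtain
\begin{align}
\frac1nI(\hat{\bX}\bxi;Y^n)\ge\log k-h_0-\Delta\Big(b_0d+\sum_jb_jd_j\Big)+\frac1n\sum_jH_c(V_j|V_1,\ldots,V_{j-1})-\epsilon\,o(1).\label{d1}
\end{align}
For $j=1$, \eqref{psi} and $\Tr S=0$ give
\begin{align}
H_c(V_1)=Ns_1-\Delta\Tr\psi_1(\Gamma)\ge Ns_1-\Delta N\Big(\frac12+o(1)\Big).\label{d2}
\end{align}
Let $j\ge2$ and $M:=\sum_{i<j}\kappa_iA_i^TA_i\le2\tau\kappa_jI$.
Given $V_1,\ldots,V_{j-1}$, the vector $\bX$ is Gaussian with the covariance matrix
\begin{align}
\Gamma^{1/2}\big(I+\Gamma^{1/2}M\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}\ge(1-4\tau\kappa_j)\Gamma.
\end{align}
Since $A_j\Gamma A_j^T=I$, the conditional covariance matrix of $V_j$ is at least $(\nu_j(1+\kappa_j)-4\tau\Delta)I$.
Hence,
\begin{align}
H_c(V_j|V_1,\ldots,V_{j-1})\ge nd_j\big(s_j-4\tau\Delta s'(\nu_j)\big)=nd_j\big(s_j-\Delta\,o(1)\big).\label{d3}
\end{align}
By \eqref{d1}, \eqref{d2}, and \eqref{d3}, the second rate is at least $R_B^*-\Delta\,o(1)$.
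\end{proof}

\section{Converse part}\label{S7}
This section proves the following bound.

\begin{lemma}\label{L8}
There is an absolute constant $c_0>0$ such that, for every instance, every $(R_A,R_B)\in\cC(W)$ satisfies
\begin{align}
(1+\lambda)(R_A-R_A^*)+\lambda(R_B-R_B^*)\le-\epsilon\Big(\frac{c_0\omega^2}{J^2d}-o(1)\Big).\label{conv}
\end{align}
\end{lemma}

\subsection{Reduction to one input distribution}
For a distribution $P$ of $\bX$ on $\cQ^N$, we define
\begin{align}
F(P):={}&\sum_j\Big(\frac{H(Y_j^n)-nd_js_j}{\Delta}-b_j\big(\EE\|A_j\bX\|^2-nd_j\big)\Big)\nonumber\\
&+\Big(\log\frac e{2\epsilon}\Big)\EE\|\bX\|^2-\frac{H_c(\sqrt\epsilon\bX)}\epsilon+\frac N2.\label{F}
\end{align}
For every joint distribution of $(U,\bX,\bxi)$, we have
\begin{align}
&(1+\lambda)I(U;Z^n)+\lambda I(\bX\bxi;Y^n|U)\nonumber\\
\stackrel{(a)}{\le}{}&(1+\lambda)H(Z^n)-H(Z^n|U)+\lambda\Big(\sum_jH(Y_j^n|U)+n\log k-nh_0-\sum_{i=1}^n\EE c(X_i)\Big)\nonumber\\
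\stackrel{(b)}{\le}{}&\epsilon\,\EE F(P_{\bX|U})+n\lambda R_B^*+N\Big((1+\lambda)\big(s(\epsilon)-\epsilon s'(\epsilon)\big)+\epsilon b_0\Big)\nonumber\\
\stackrel{(c)}{\le}{}&\epsilon\max_PF(P)+n\big((1+\lambda)R_A^*+\lambda R_B^*+\epsilon\,o(1)\big).\label{red}
\end{align}
Here, Step $(a)$ is subadditivity applied to the factors of $Y^n$, one of which is a copy of $Z^n$.
Step $(b)$ uses the definitions \eqref{b0}, \eqref{cost}, and \eqref{target}, the identity $\lambda\Delta=\epsilon$, and the bound
\begin{align*}
H(Z^n)\le Ns(\epsilon)+\epsilon s'(\epsilon)(\EE\|\bX\|^2-N),
\end{align*}
which follows from \eqref{maxent} and the concavity of $s$.
Step $(c)$ uses \eqref{sexp} and \eqref{b0}.
By Proposition \ref{P1}, it suffices to bound $\frac1n\max F$ uniformly in $n$.

\subsection{Reduction to the covariance matrix}
Up to a constant, $H(P)-H(Y_j^n)$ is the conditional entropy $H(\bX|Y_j^n)$, which is concave in $P$.
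The entropy $H_c(\sqrt\epsilon\bX)$ is also concave, and the other terms of \eqref{F} are affine.
Hence, $F(P)-(J/\Delta)H(P)$ is convex.

Let $P$ maximize $F+\Psi$, where $\Psi\ge0$ is given by \eqref{Psi}.
We write $\mu:=\mu_P$, $\Gamma:=\Gamma_P$, and $\Gamma_j:=A_j\Gamma A_j^T$.
By Lemma \ref{L3}, $P$ is $K$-stable with $K=(1+J/\Delta)^4/\tau$.
This constant is polynomial in $1/\tau$, whereas $\epsilon=e^{-1/\tau}$.
Therefore, Theorem \ref{T3} applies and gives
\begin{align}
\frac{H_c(\sqrt\epsilon\bX)}\epsilon\ge\Big(\log\frac e\epsilon\Big)\Tr\Gamma-\Tr\Gamma\log\Gamma-n\,o(1).
\end{align}
By \eqref{maxent} and \eqref{psi},
\begin{align}
\frac{H(Y_j^n)-nd_js_j}\Delta\le b_j(\Tr\Gamma_j-nd_j)-\Tr\psi_j(\Gamma_j).
\end{align}
We substitute these bounds into $F(P)+\Psi(P)$.
The terms that contain $\mu$ add up to at most $(\log\frac e{2\epsilon}+1-b_1)\|\mu\|^2$.
This is not positive because $b_1\ge\tau^{-2}$.
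Since $\tau\Tr(I+\Gamma)^{-1}\le\tau N$, we obtain
\begin{align}
\max F\le F(P)+\Psi(P)\le\Tr\Big(\Gamma\log\frac\Gamma2+\frac I2-\psi_1(\Gamma)\Big)-\sum_{j\ge2}\Tr\psi_j(\Gamma_j)+n\,o(1).\label{matrix}
\end{align}

\subsection{Rounding to a reflection}
Put $\theta(y):=\min(y^2,|y|)$.
By \eqref{psi2} and convexity,
\begin{align}
\psi_j(t)\ge\frac16|t-1|\min\Big(|t-1|,\frac1\tau-1\Big)\ge\frac16\theta(t-1)\qquad(t\ge0).\label{psi3}
\end{align}
We claim that, for an absolute constant $0<c_1\le\frac16$,
\begin{align}
t\log\frac t2+\frac12-\psi_1(t)\le-c_1\theta\big(\dist(t,\{0,2\})\big)+o(1)\qquad(0\le t\le K).\label{well}
\end{align}
On $[0,100]$, the left side is $-t(\frac t2-1-\log\frac t2)+o(1)$.
The function $t(\frac t2-1-\log\frac t2)$ is positive except at $0$ and $2$.
It has infinite slope at $0$ and a positive second derivative at $2$, which gives \eqref{well} on this interval.
On $[100,K]$, the first inequality in \eqref{psi3} and $\log K\le C'\log(1/\tau)$ show that the left side is at most $-t$.
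This proves \eqref{well}.

By \eqref{b1}, the spectrum of $\Gamma$ lies in $[0,K]$.
We round each eigenvalue of $\Gamma$ to a nearest point of $\{0,2\}$, and write the result as $I+S$.
Then, $S$ is a reflection, and \eqref{matrix}, \eqref{psi3}, and \eqref{well} give
\begin{align}
\frac1n\max F\le-c_1\Theta+o(1),\qquad
\Theta:=\frac1n\Big(\Tr\theta(\Gamma-I-S)+\sum_{j\ge2}\Tr\theta(\Gamma_j-I)\Big).\label{Theta}
\end{align}
We have $A_jSA_j^T=(\Gamma_j-I)-A_j(\Gamma-I-S)A_j^T$, and $|y|\le\eta+\theta(y)/\eta$ for $0<\eta\le1$.
Hence,
\begin{align}
\omega\le\frac1n\Big(J\|\Gamma-I-S\|_1+\sum_{j\ge2}\|\Gamma_j-I\|_1\Big)\le2Jd\eta+\frac{J\Theta}\eta.
\end{align}
If $\omega>0$, the choice $\eta=\omega/(4Jd)$ gives $\Theta\ge\omega^2/(8J^2d)$.
This inequality is trivial if $\omega=0$.
Together with \eqref{red} and \eqref{Theta}, it proves Lemma \ref{L8} with $c_0=c_1/8$.

\section{Proofs of the main results}\label{S8}
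\subsection{Approximation by a channel in $\fD$}\label{S8-1}
We represent the finitely many coherent states of each output system by the columns of the square root of their Gram matrix.
These columns are computable real unit vectors, and all probabilities in Section \ref{S5} are computable.
Approximating them by rational unit vectors and rational probabilities, we obtain channels $\tilde W\in\fD$ arbitrarily close to $W$.

The capacity regions are then close, by the argument of Leung and Smith \cite{LS}.
For any input distribution on $n$ letters, replace $W$ by $\tilde W$ at one letter at a time.
Each replacement changes the output entropy of a receiver by the change of the conditional entropy of that letter given the others.
The Alicki--Fannes inequality \cite{AF} bounds this change by an explicit function of the distance between the channels and of the dimension of one output.
Hence, by Proposition \ref{P1}, for any given $\eta>0$ we can compute $\tilde W\in\fD$ such that $\cC(\tilde W)$ is within Hausdorff distance $\eta$ of $\cC(W)$.

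\subsection{Proof of Theorem \ref{T1}}
Compute the instance and $\omega_0$ of Lemma \ref{L5}, and a rational $g$ with $0<g\le\min(1,c_0\omega_0^2/(J^2d))$.
Compute $\tau$ such that $\lambda\le1$ and all terms $o(1)$ in Lemmas \ref{L7} and \ref{L8} are at most $g/8$ in absolute value.
Put
\begin{align}
\bR':=(R_A^*-g\epsilon/8,\ R_B^*-g\Delta/8).
\end{align}
If $\cM$ halts, then $\bR'\in\cC(W)$ by Lemma \ref{L7}.
Otherwise, the left side of \eqref{conv} is at most $-7g\epsilon/8$ on $\cC(W)$, while it is at least $-3g\epsilon/8$ at $\bR'$.
Since $\|(1+\lambda,\lambda)\|\le\sqrt5$, the distance from $\bR'$ to $\cC(W)$ is then at least $g\epsilon/5$.

Take $\tilde W$ from Subsection \ref{S8-1} with $\eta=g\epsilon/100$.
Choose a rational pair $\bR''$ by lowering each coordinate of $\bR'$ by an amount between $\eta$ and $2\eta$.
Both of its coordinates are positive.
If $\cM$ halts, then $\bR''\in\cC(\tilde W)$.
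Otherwise, its distance from $\cC(\tilde W)$ is at least $g\epsilon/10$.
Finally, compute an integer $m\ge10L/(g\epsilon)$.
The channel $\tilde W^{\otimes m}\in\fD$ and the pair $m\bR''$ have the required properties.

\subsection{Proof of Corollary \ref{C1}}
We may assume that $L$ is an integer.
Apply Theorem \ref{T1} with $3L$.
A polygon as in (i) has distance at most $L$ from $\bR$ if $\cM$ halts, and at least $2L$ otherwise.
It would decide the halting problem, which proves (i).

By the support lemma \cite{CK}, $\cC_n(W)$ is obtained with at most $|\cX|^n+1$ values of $U$.
Thus, a finite search over rational distributions computes the convex hull in (ii) to within distance $1$.
If (ii) were false, this would contradict (i) with $L+1$.

\subsection{Proof of Theorem \ref{T2}}
Take the instance with $d=1$, $J=2$, and $A_1=A_2=1$.
Use one letter $(\hat X,\xi)$, where $X$ is standard Gaussian and $\xi$ is uniform and independent of $X$.
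The estimates \eqref{d1}, \eqref{d2}, and \eqref{d3} remain valid for $n=1$ and $S=0$.
Hence, $I(\hat X\xi;Y)\ge R_B^*-\Delta\,o(1)$.
Let $T$ be a further copy of $|\sqrt\epsilon\hat X\rangle$.
Since $H(T)\le s(\epsilon)=\Delta\,o(1)$, we have
\begin{align}
I(\hat X\xi;Y|T)&\ge I(\hat X\xi;Y)-H(T)\ge R_B^*-\Delta\,o(1),\\
I(T;Z)&=2H_c(\sqrt\epsilon\hat X)-H_c(\sqrt{2\epsilon}\hat X)=2R_A^*+\epsilon\,o(1).
\end{align}
At this point of $\cC_Q(W)$, the left side of \eqref{conv} is at least $\epsilon(\log2-o(1))$.
For small $\tau$, Lemma \ref{L8} shows that the point has a positive distance from $\cC(W)$.
The two information quantities are continuous in the channel.
Therefore, a sufficiently close $\tilde W\in\fD$ from Subsection \ref{S8-1} satisfies $\cC(\tilde W)\ne\cC_Q(\tilde W)$.

\section{Conclusions}\label{S9}
We have shown that the capacity region of a c-q BCD cannot be approximated by an algorithm, even when the channel is degraded, and that the outer bound with a quantum auxiliary system is not tight.
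No entanglement is used in the communication.
The channel has classical inputs and product output states, and the unbounded dimension of a nonlocal strategy appears as the block length.
Theorem \ref{T3} and Lemma \ref{L3} reduce an optimization over all input distributions to one over covariance matrices, and they may be useful for other problems with weak coherent states.

Several questions remain.
Our alphabets and dimensions grow with the Turing machine.
We have not constructed one fixed channel with a noncomputable capacity region, and we do not know whether the region is computable when the sizes are fixed.
Our additive gap is a small fraction of the rates, so it does not exclude approximation within a constant factor.
Finally, Theorem \ref{T1} does not exclude a single-letter expression with auxiliary systems of unbounded size, although no algorithm could evaluate such an expression for all channels.

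\end{document}
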